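# Accelerated Algorithms of Moving Asymptotes for Smooth Convex Minimization in Random Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of moving asymptotes minimizes a separable model, so each variable can move only against its own partial derivative. We show that, after one random linear change of variables, the placement of the asymptotes alone accelerates the method. Let $f$ be convex on $\mathbb R^n$ with an $L$-Lipschitz gradient and a minimizer within distance $R$ of the start, with $L$ and $R$ known. Fix $\eta\in(0,1]$ and replace the $n$ variables by $m\ge(1+\eta)n$ variables through a Gaussian matrix. With probability at least $1-5e^{-c\eta^2n}$, the $k$-th iterate has error $O(LR^2\log^8k/k^2)$ for all $k$. This is Nesterov's optimal order up to logarithms, and the constant depends only on $\eta$. If the coordinates are only rotated at random, a second algorithm reaches error $O(LR^2(\log N/N)^{3/2})$ within a prescribed number $N$ of iterations, with probability at least $1-e^{-n}$. In both results $f$ is fixed before the matrix is drawn, the objective may increase, and the distances to the asymptotes are unrestricted, zero included.

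**Key words:** Unconstrained optimization, method of moving asymptotes, nonmonotone algorithm, acceleration, random coordinates

## INTRODUCTION

We study the problem

$$\min_{\xi\in\mathbb R^n} f(\xi)\tag{1}$$

where $f$ is convex, $\nabla f$ is $L$-Lipschitz and there is a minimizer $\xi^*$ with $\|\xi^*\|\le R$. The starting point is the origin, $L$ and $R$ are known, and $f^*=f(\xi^*)$.

In 1987, Svanberg introduced the Method of Moving Asymptotes (MMA). Wang and Ni (2008) adapted it to large unconstrained problems. In 2013, Hu and Wang combined it with a relaxed form of the nonmonotone line search of Grippo *et al*. (1986). They showed that the gradients tend to zero and asked how the parameters should be chosen to lower the number of iterations.

The MMA model is convex and separable and has the correct gradient $g^k$. Hence every step has the form

$$x^{k+1}=x^k-\Lambda_kg^k,\qquad \Lambda_k\text{ diagonal and nonnegative}\tag{2}$$

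and the question is how fast Eq. 2 can converge. The benchmark after $N$ iterations is the order $N^{-2}$ of Nesterov (1983). No first-order method improves it in high dimension (Nemirovsky and Yudin, 1983; for randomized methods, Woodworth and Srebro, 2016). Nesterov's method uses momentum, which moves some variables uphill, and Eq. 2 forbids this.

For scalar $\Lambda_k$, the silver step sizes give $N^{-1.2715\ldots}$ (Altschuler and Parrilo, 2025). In 2026, Jeong and Hong proved that no predetermined schedule does better, and Divilkovskiy obtained $N^{-1.275}$ with adaptive or random scalar steps. Full acceleration by step sizes is known for quadratic functions (Young, 1953) and separable functions (Altschuler and Parrilo, 2024). Peng and Yin (2024) accelerate certain least-squares problems by block step sizes. Work on diagonal scaling for general functions aims to match the best fixed diagonal matrix (Kunstner *et al*., 2023). To our knowledge, no exponent above $1.275$ was known for Eq. 2 on general smooth convex functions.

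An unconstrained problem leaves the coordinates at our disposal. We draw one matrix $P$, independently of $f$, and apply MMA to $F(x)=f(Px)$. For each fixed $f$, the following hold with high probability.

- If $P$ is Gaussian with $m\ge(1+\eta)n$ columns, the error is $O(\log^8N/N^2)$, with a constant polynomial in $1/\eta$ (Theorem 1). Thus one percent of extra variables is enough.
- If $P$ is a random rotation, the error is $O((\log N/N)^{3/2})$ (Theorem 2). This algorithm does not need to know $P$. A rotation does not help predetermined scalar schedules, so their bound is surpassed by a power of $N$.

Both algorithms compute the point that an accelerated method would like to visit and use it only to place the asymptotes. The main work is to show that few steps of the form of Eq. 2 either reach this point or make reaching it unnecessary.

Several ingredients are borrowed. The outer loops follow Nesterov (1983) and Güler (1992). It is known that acceleration needs only an inner-product condition at the query point (see Diakonikolas and Orecchia, 2019). Masking an update by the signs of the gradient is the idea of cautious optimizers (Liang *et al*., 2024). Re-expanding a residual in a redundant system is familiar from Lyubarskii and Vershynin (2010). Lemma 3 uses the determinant potential of online learning (Abbasi-Yadkori *et al*., 2011).

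The next section gives the algorithms. We then prove the rates and close with two examples.

## NONMONOTONE ALGORITHMS OF MOVING ASYMPTOTES

Let $F(x)=f(Px)$, where $P$ is an $n\times m$ matrix of rank $n$. Let $x^*$ be the solution of $Px=\xi^*$ of least norm. We write $\bar L$ for a Lipschitz constant of $\nabla F$ and $\bar R$ for a bound on $\|x^*\|$. For a set $S$ of indices, $e_S$ agrees with $e$ on $S$ and is zero elsewhere.

**Asymptotes for a prescribed step:** Let $g=\nabla F(x)$ and $\varepsilon_i=\operatorname{sign}g_i$. In the moving asymptotes function of Hu and Wang (2013, Eq. 3), take $\kappa_i=-g_i$ and place both asymptotes at distance $a_i$. The subproblem becomes

$$\min_s\ \sum_i|g_i|\left(\frac{2a_i^2}{a_i-\varepsilon_is_i}-2a_i-\varepsilon_is_i\right)\quad\text{s.t.}\quad|s_i|\le a_i/2\tag{3}$$

A variable with $a_i=0$ is held fixed and its term is omitted. Unlike Hu and Wang, we impose no lower bound on $a_i$ and no further move limit.

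**Lemma 1:** Suppose $s_ig_i\le0$ for all $i$, and $s_i=0$ whenever $g_i=0$. Then $s$ is the unique solution of Eq. 3 with $a_i=(\sqrt2+1)|s_i|$.

**Proof:** If $a_i>0$, the $i$-th term is strictly convex. Its derivative vanishes at $-\varepsilon_i(\sqrt2-1)a_i=s_i$, which is feasible. ∎

**Rule for choosing the step:** The algorithms keep a vector $e$, the *lag* of the iterate behind a target point, and a tolerance $\delta$. An iteration computes $g=\nabla F(x)$ and tests

$$\langle g,e\rangle\le\delta+\frac{\|g\|^2}{8\bar L}\tag{4}$$

- If Eq. 4 holds, it takes the *gradient step* $s=-g/(2\bar L)$.
- Otherwise it takes the *correction step* $s=-e_S$, where $S=\{i:g_ie_i>0\}$, and replaces $e$ by $e-e_S$.

In both cases the new iterate is $x+s$. By Lemma 1, each iteration is one MMA step and uses one gradient.

**Lemma 2:** Suppose $\langle g,x-t\rangle\le\delta+\|g\|^2/(8\bar L)$ and let $s=-g/(2\bar L)$. Then for every $w$,

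$$F(x+s)\le F(w)+\bar L\left(\|t-w\|^2-\|t+s-w\|^2\right)+\delta\tag{5}$$

**Proof:** Smoothness gives $F(x+s)\le F(x)-3\|g\|^2/(8\bar L)$. Convexity gives $F(x)\le F(w)+\langle g,x-t\rangle+\langle g,t-w\rangle$. Finally,

$$\langle g,t-w\rangle=\bar L\left(\|t-w\|^2-\|t+s-w\|^2\right)+\|g\|^2/(4\bar L).$$

On adding, the terms in $\|g\|^2$ cancel. ∎

**Gaussian change of variables:** Let $0<\eta\le1$ and $m\ge(1+\eta)n$. Let $P$ have independent $N(0,1/m)$ entries, let $V$ be its row space and let $\Pi$ be the orthogonal projection onto $V$. We use two known facts, in which $c>0$ is an absolute constant.

- With probability at least $1-2e^{-mt^2/2}$, all singular values of $P$ lie within $\sqrt{n/m}+t$ of $1$ (Davidson and Szarek, 2001).
- With probability at least $1-2e^{-cj}$, every vector $v$ of a uniformly random subspace of codimension $j$ in $\mathbb R^m$ satisfies $\|v\|_1\ge c\sqrt{j/(1+\log(m/j))}\,\|v\|$ (Kashin, 1977; Garnaev and Gluskin, 1984).

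Take $t=\eta/8$ and $j=m-n\ge\eta m/2$. Put $\phi=c_0\eta$, with a small absolute constant $c_0\le1$. Outside an event of probability $4e^{-c\eta^2n}$,

$$\text{the singular values of }P\text{ lie in }[\eta/8,\,3],\qquad \|v\|_1\ge\phi\sqrt m\,\|v\|\ \text{ for all }v\in V\tag{6}$$

We may then take $\bar L=9L$ and $\bar R=8R/\eta$.

**Algorithm 1** (Gaussian $P$):

**Step 1:** Set $x=z=0$ and $\ell=1$.

**Step 2:** Begin cycle $\ell$. Set $\theta=2/(\ell+1)$, $\delta=\bar L\bar R^2/(\ell+1)^4$, $e=\theta\,\Pi(x-z)$ and $E=\|e\|$.

**Step 3:** Perform one iteration. If it is a gradient step $s$, go to Step 5.

**Step 4:** If $\|e\|^2\le(1-\phi^2/16)E^2$, replace $e$ by $\Pi e$ and then set $E=\|e\|$. Return to Step 3.

**Step 5:** Replace $z$ by $z+s/\theta$ and $\ell$ by $\ell+1$. Return to Step 2.

**Orthogonal change of variables:** Now let $m=n$ and let $P$ be orthogonal, so that $\bar L=L$ and $\bar R=R$. The lag can no longer be re-expanded as in Step 4, and we use longer cycles instead.

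**Algorithm 2** (orthogonal $P$):

**Step 1:** Choose an integer $K\ge3$ and put $q=\lceil K\log^3K\rceil$. From $x=0$ take $q$ gradient steps. Set $y=z=x$.

**Step 2:** For $\ell=1,\dots,K$, carry out the following cycle.

**Step 2.1:** Set $\theta=4/(\ell+3)$, $\delta=LR^2/(qK(\ell+3)^2)$, $t=(1-\theta)y+\theta z$ and $e=x-t$.

**Step 2.2:** Iterate until $q$ gradient steps have been taken. Let $u$ be their sum and $\bar x$ the mean of the $q$ points they produce.

**Step 2.3:** Replace $z$ by $z+u/\theta$ and $y$ by $(y+\bar x)/2$.

**Step 3:** Set $e=x-y$, keep the last $\delta$, and iterate until one gradient step has been taken. Return $x$.

## GLOBAL CONVERGENCE RATES

By scaling, we take $L=R=1$ in the proofs.

Both analyses use the following grid. Let $H\ge100$ be an integer. Round each entry of a vector in $\mathbb R^d$ away from zero to a multiple of $H^{-5}/\sqrt d$. This moves the vector by at most $H^{-5}$. By comparison of volumes, the vectors of norm at most $H$ are rounded to at most $(3\sqrt{2\pi e}\,H^6)^d\le H^{7d}$ points.

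**Convergence of Algorithm 1:** Here $C$ denotes quantities bounded by a fixed power of $2/\eta$.

A single correction step may achieve very little. Indeed, for $m\le2n-2$ the space $V$ contains nonzero vectors with disjoint supports. We therefore study whole sequences of corrections. The first lemma shows that a long sequence needs gradients in many independent directions.

**Lemma 3:** Let $\sigma,B\ge1$. Suppose the vectors $h_1,\dots,h_J$ and $d_1,\dots,d_J$ satisfy

$$\|h_j\|\le B,\qquad\sum_j\|d_j\|^2\le9,\qquad\langle h_j,d_j\rangle=1,\qquad\sum_{l>j}|\langle h_j,d_l\rangle|\le1.$$

If $J>36\sigma^2+168\sigma^2p\log(1+9B^2)$, then one can choose $p$ of the $h_j$, each at distance greater than $\sigma$ from the span of those chosen before it.

**Proof:** Otherwise a greedy choice stops at a subspace $W$ of dimension less than $p$, within distance $\sigma$ of every $h_j$. Let a bar denote projection onto $W$ and define, on $W$,

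$$\Sigma_j=B^{-2}I+\sum_{l\ge j}\bar d_l\bar d_l^{\,T}.$$

At most $36\sigma^2$ indices have $\|d_j\|>1/(2\sigma)$. For any other index, $\langle\bar h_j,\bar d_j\rangle\ge1/2$ and

$$\bar h_j^{\,T}\Sigma_{j+1}\bar h_j\le1+\sum_{l>j}\left(2\langle h_j,d_l\rangle^2+2\sigma^2\|d_l\|^2\right)\le21\sigma^2.$$

The Cauchy–Schwarz inequality gives $\bar d_j^{\,T}\Sigma_{j+1}^{-1}\bar d_j\ge1/(84\sigma^2)$. Hence $\log\det\Sigma_j-\log\det\Sigma_{j+1}\ge1/(168\sigma^2)$ for these indices, and the difference is nonnegative for the rest. The differences sum to at most $p\log(1+9B^2)$, which contradicts the bound on $J$. ∎

A *stair* of length $J$ and precision $H$ consists of vectors $\xi\in\mathbb R^n$ and $e\in\mathbb R^m$ of norm at most $H$, and disjoint sets $S_1,\dots,S_J,T$, with two properties. First,

$$|T|\ge\phi^2m/16,\qquad|e_i|\ge\frac{\phi\|e\|}{2\sqrt m}\quad(i\in T)\tag{7}$$

Second, with $\gamma_j=\nabla f\big(\xi-\sum_{l<j}Pe_{S_l}\big)$ and $g^j=P^T\gamma_j$,

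$$\langle g^j,e_{S_j}\rangle\ge\frac1H+\sum_{l>j}|\langle g^j,e_{S_l}\rangle|+\sum_{i\in T}|g^j_ie_i|\qquad(j=1,\dots,J)\tag{8}$$

**Lemma 4:** There is $H_0\le C$ such that, outside an event of probability $e^{-m}$, the following holds whenever $\|P\|\le3$. For every integer $H\ge H_0$, all stairs of precision $H$ have length at most $C\log^2H$.

**Proof:** Put $\sigma=384/\phi^3$, $p=\lceil272\phi^{-2}\log H\rceil$ and $B=H^4$. Let $J$ be the least integer that satisfies the inequality of Lemma 3, so that $J\le C\log^2H$. Choose $H_0\ge100$ such that $J+2\le H$ for $H\ge H_0$. A longer stair can be truncated, so it suffices to exclude length $J$.

*Rounding.* Suppose $\|P\|\le3$ and a stair exists. Then $\|\gamma_j\|\le5H$ and $\|g^j\|\le15H$, so Eq. 8 gives $\|e\|\ge1/(15H^2)$. Round $\xi$ and $e$ to the grid and keep the sets. Each $g^j$ changes by at most $12H^{-5}$. Since the sets are disjoint, the difference of the two sides of Eq. 8 changes by at most

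$$12H^{-5}\cdot H+16H\cdot H^{-5}\le1/(2H).$$

The norm of $e$ at most doubles. The rounded data therefore satisfy Eq. 8 with $1/(2H)$ in place of $1/H$, and Eq. 7 with $\phi\|e\|/(4\sqrt m)$ as the lower bound on $|e_i|$. There are at most $H^{7n}H^{7m}(J+2)^m\le H^{15m}$ choices of rounded data.

*Conditioning.* Fix one choice and condition on the columns of $P$ outside $T$. The variables in $T$ never move, so these columns determine

$$\gamma_j,\qquad A_j=\langle\gamma_j,Pe_{S_j}\rangle,\qquad d_j=Pe_{S_j}/\|e\|.$$

We may assume that these columns form a matrix of norm at most $3$, and that $A_j\ge1/(2H)+\sum_{l>j}|\langle\gamma_j,Pe_{S_l}\rangle|$ for all $j$. Otherwise the event in question does not occur.

Put $h_j=\|e\|\gamma_j/A_j$. Then $\|h_j\|\le2H\cdot9H\cdot2H\le B$, and all hypotheses of Lemma 3 hold. Choose $p$ vectors $h_j$ as in that lemma. This choice does not depend on the columns in $T$.

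*The columns in $T$.* Write them as $\zeta_i/\sqrt m$, with $\zeta_i$ independent standard Gaussian vectors. The last term of Eq. 8, together with Eq. 7, forces

$$\sum_{i\in T}|\langle\zeta_i,h_j\rangle|\le\frac{4m}{\phi}\le b|T|,\qquad b=\frac{64}{\phi^3}=\frac\sigma6\tag{9}$$

Reveal the products $\langle\zeta_i,h_j\rangle$ for the chosen vectors, one vector at a time. Given the earlier products, the new ones are independent Gaussians with variance greater than $\sigma^2$. Bounding their joint density and multiplying by the volume of the $\ell_1$ ball shows that Eq. 9 has conditional probability at most

$$(2\pi\sigma^2)^{-|T|/2}\,\frac{(2b|T|)^{|T|}}{|T|!}\le\left(\frac{2eb}{\sqrt{2\pi}\,\sigma}\right)^{|T|}\le e^{-|T|}.$$

So the fixed choice has probability at most $e^{-p|T|}\le H^{-17m}$. Summing over all choices and all $H$ gives $\sum_{H\ge100}H^{-2m}\le e^{-m}$. ∎

**Theorem 1:** Fix $f$ as in Eq. 1, let $0<\eta\le1$ and $m\ge(1+\eta)n$, and let $P$ be Gaussian as above. With probability at least $1-5e^{-c\eta^2n}$, the iterates of Algorithm 1 satisfy

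$$f(Px^k)-f^*\le\nu_k:=C\,LR^2\,\frac{\log^8(k+1)}{k^2}\qquad\text{for all }k\ge1\tag{10}$$

Here $c>0$ is absolute and $C$ is at most a fixed power of $2/\eta$. On the same event, every step $s=x^k-x^{k-1}$ passes the nonmonotone Armijo test

$$F(x^k)\le F(x^{k-1})+\rho\,\langle\nabla F(x^{k-1}),s\rangle+\nu_k\qquad(0\le\rho\le1)\tag{11}$$

**Proof:** Assume Eq. 6 and the conclusion of Lemma 4. The gradients of $F$, the point $z$ and $x^*$ all lie in $V$, and $F(x)=F(\Pi x)$.

*Progress per cycle.* Let $y$ be the iterate at the start of cycle $\ell$ and put $t=(1-\theta)y+\theta z$. Until the gradient step of the cycle, $\Pi(x-t)=\Pi e$, and $\|e\|$ never increases. In particular $\langle g,x-t\rangle=\langle g,e\rangle$.

Apply Lemma 2 to the gradient step with $w=(1-\theta)y+\theta x^*$. Let $\Delta_\ell$ be the error and $z_\ell$ the value of $z$ at the end of the cycle. Then

$$\Delta_\ell\le(1-\theta)\Delta_{\ell-1}+\bar L\theta^2\left(\|z_{\ell-1}-x^*\|^2-\|z_\ell-x^*\|^2\right)+\delta.$$

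Multiply by $(\ell+1)^2$, use $(\ell+1)^2(1-\theta)=\ell^2-1$, and sum. This gives

$$(\ell+1)^2\Delta_\ell+4\bar L\|z_\ell-x^*\|^2\le5\bar L\bar R^2\tag{12}$$

and hence $\|z_\ell-x^*\|\le1.2\bar R$.

*Distances.* Let $D=\|\Pi y-x^*\|$. Before the gradient step,

$$\|\Pi x-x^*\|\le\|\Pi t-x^*\|+\|e\|\le(1-\theta)D+1.2\theta\bar R+\theta(D+1.2\bar R)=D+2.4\theta\bar R.$$

The gradient step does not increase this distance. Summing over the cycles, we have throughout cycle $\ell$

$$\|\Pi x-x^*\|\le C\log(\ell+1),\qquad\|e\|\le C\log(\ell+1)/\ell\tag{13}$$

Cycle 1 starts with $e=0$ and consists of one gradient step. For $\ell\ge2$, each iterate before the gradient step is within $C\log(\ell+1)/\ell$ of $y$ after projection. Smoothness gives $F(x)-f^*\le2(F(y)-f^*)+\bar L\|\Pi(x-y)\|^2$. With Eq. 12, every iterate of cycle $\ell$ therefore satisfies

$$F(x)-f^*\le C\log^2(\ell+1)/\ell^2\tag{14}$$

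*Length of a cycle.* Divide the corrections of the cycle into *phases*, each ending when Step 4 resets $E$ or when the cycle ends. A reset multiplies $E$ by at most $(1-\phi^2/16)^{1/2}$. A correction requires $\delta<\|g\|E$, and $\|g\|\le C\log(\ell+1)$ by Eq. 13. Hence there are at most $C\log(\ell+1)$ phases.

Consider a phase that starts at $x$ with lag $e\in V$. Let $S_1,\dots,S_J$ be the sets of all its corrections except the last. They are disjoint. No reset occurred during these corrections, so the part of $e$ on their union has norm less than $\phi E/4$. By Eq. 6, the other entries have $\ell_1$ norm at least $3\phi\sqrt mE/4$.

Entries smaller than $\phi E/(2\sqrt m)$ contribute at most $\phi\sqrt mE/2$ to this norm. Let $T$ index the remaining entries. They contribute at least $\phi\sqrt mE/4$, so $|T|\ge\phi^2m/16$ by the Cauchy–Schwarz inequality. This is Eq. 7.

At the $j$-th correction, $g_ie_i\le0$ for all $i\notin S_1\cup\dots\cup S_j$. The failure of Eq. 4 thus gives

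$$\langle g,e_{S_j}\rangle>\delta+\sum_{i\notin S_1\cup\dots\cup S_j}|g_ie_i|.$$

So $\xi=Px$, $e$ and these sets form a stair of precision $H=\lceil C(\ell+1)^4\rceil$. By Lemma 4, $J\le C\log^2(\ell+1)$. Cycle $\ell$ therefore has at most $C\log^3(\ell+1)$ iterations.

*Conclusion.* If $x^k$ belongs to cycle $\ell$, then $\ell\le k\le C\ell\log^3(k+1)$. Eq. 10 follows from Eq. 14.

For Eq. 11, the quantity $|\langle g,s\rangle|$ is at most $\|g\|\|e\|$ or $\|g\|^2/(2\bar L)$, and $\|g\|^2\le2\bar L(F(x^{k-1})-f^*)$. By Eq. 13 and 14 it is at most $C\log^2(\ell+1)/\ell^2$. Since $F(x^{k-1})\ge f^*$, Eq. 11 follows after enlarging $C$. ∎

The numbers $\nu_k$ are summable. If $f^*>0$, Eq. 11 implies the multiplicative rule of Hu and Wang (2013) with memory one, unit step and $\mu_k=1+\nu_k/f^*$.

**Convergence of Algorithm 2:** From now on $C$ denotes absolute constants, and $P$ is uniformly distributed on the orthogonal group.

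Take $\xi$ and $e$ of norm at most $H$, and disjoint sets $S_1,\dots,S_H$, some of which may be empty. Define a *path* by $\xi_1=\xi$, $\gamma_j=\nabla f(\xi_j)$ and

$$\xi_{j+1}=\xi_j-\tfrac12\gamma_j\ \text{ if }S_j=\emptyset,\qquad\xi_{j+1}=\xi_j-Pe_{S_j}\ \text{ otherwise.}$$

Because $PP^T=I$, a cycle of Algorithm 2 with at most $H$ iterations is the beginning of such a path in the variable $Px$, provided its initial point and lag have norm at most $H$.

**Lemma 5:** Fix an integer $H\ge100$. With probability at least $1-e^{-n}$, the following holds for every path and every $r>0$. If

$$\langle\gamma_j,Pe_{S_j}\rangle\ge1/H+r\|\gamma_j\|\qquad\text{whenever }S_j\ne\emptyset\tag{15}$$

then at most $50\sqrt{\log H}\,\|e\|/r$ of the sets are nonempty.

**Proof:** First fix grid points $\xi,e$ and sets, with $e_{S_j}\ne0$ for each nonempty $S_j$. Let $M\le n$ be the number of nonempty sets, and consider the first $\lceil M/2\rceil$ of them. For each, let $\rho_j$ be the cosine of the angle between $\gamma_j$ and $Pe_{S_j}$, with $\rho_j=0$ if $\gamma_j=0$.

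The vector $\gamma_j$ is determined by the earlier images $Pe_{S_l}$. The vectors $e_{S_l}$ are orthogonal. So, given those images, the direction of $Pe_{S_j}$ is uniform on a sphere in a subspace of dimension $d\ge n/2$. The even moments of $\sqrt d$ times a coordinate on this sphere are at most those of a standard Gaussian. Hence the conditional expectation of $\exp(n\rho_j^2/8)$ is at most $\sqrt2$, and

$$\Pr\Big(\sum_j\rho_j^2>150\log H\Big)\le2^{n/2}H^{-18.75n}.$$

There are at most $H^{14n}(H+1)^n\le H^{16n}$ choices of data. With probability at least $1-e^{-n}$, all of them satisfy $\sum_j\rho_j^2\le150\log H$.

Now take any path that satisfies Eq. 15 and has a nonempty set. Gradient steps are nonexpansive, so $\|\gamma_j\|\le2H^2$. Eq. 15 then gives $r\le H$ and $\|e\|\ge1/(2H^3)$.

Round $\xi$ and $e$ to the grid. Nonexpansiveness shows that each $\xi_j$ moves by at most $2H^{-4}$. So $\langle\gamma_j,Pe_{S_j}\rangle-r\|\gamma_j\|$ changes by at most $8H^{-3}<1/H$, and the norm of $e$ at most doubles. The rounded path satisfies $\rho_j\|e_{S_j}\|>r$ for the sets considered. Summing and applying the Cauchy–Schwarz inequality gives $\lceil M/2\rceil r\le2\sqrt{150\log H}\,\|e\|$. ∎

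**Theorem 2:** Fix $f$ as in Eq. 1 and an integer $K\ge3$, and let $P$ be a uniformly random orthogonal matrix. With probability at least $1-e^{-n}$, Algorithm 2 stops within $CK^2\log^3K$ iterations at a point $x$ with

$$f(Px)-f^*\le\frac{19LR^2}{K^3\log^3K}.$$

Thus a prescribed budget of $N\ge C$ iterations gives error at most $CLR^2(\log N/N)^{3/2}$.

**Proof:** *Error.* Apply Lemma 2 to Step 1 with $t=x$, $\delta=0$ and $w=x^*$. The values decrease, so after this step $F(y)-f^*\le1/q$ and $\|y-x^*\|\le1$.

Within a cycle, $x-e=t+u'$, where $u'$ is the sum of the gradient steps taken so far. Apply Lemma 2 to each gradient step, with target $t+u'$ and $w=(1-\theta)y+\theta x^*$, and average. Let $\Delta_\ell=F(y)-f^*$ at the end of cycle $\ell$. By convexity and Step 2.3,

$$\Delta_\ell\le\Big(1-\frac\theta2\Big)\Delta_{\ell-1}+\frac{\theta^2}{2q}\left(\|z_{\ell-1}-x^*\|^2-\|z_\ell-x^*\|^2\right)+\frac\delta2.$$

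Multiply by $(\ell+3)^2$ and use $(\ell+3)(\ell+1)\le(\ell+2)^2$. Summation gives

$$(\ell+3)^2\Delta_\ell+\frac8q\|z_\ell-x^*\|^2\le\frac{18}q\tag{16}$$

In particular $\|z_\ell-x^*\|\le3/2$. In Step 3, Lemma 2 with $t=w=y$ gives $F(x)\le F(y)+\delta$. The final error is therefore at most $19/(qK^2)$.

*Distances.* Summing Eq. 5 over part of a cycle gives

$$\|t+u'-w\|^2\le\|t-w\|^2+q(\Delta_{\ell-1}+\delta)\le4.4\,\theta^2.$$

Since $\|t-w\|\le1.5\,\theta$, we get $\|u'\|\le4\theta$.

Let $e$ now denote the lag at the start of the cycle, and let a plus sign mark values at its end. With products taken entrywise,

$$x^+=t+\chi e+u,\qquad\bar x=t+\beta e+\bar u\tag{17}$$

Here $\bar u$ is a mean of partial sums $u'$. The entry $\chi_i$ is $1$ if variable $i$ was never corrected and $0$ otherwise. The entry $\beta_i\in[0,1]$ is the fraction of the gradient steps taken before its correction, so $\beta_i=1$ when $\chi_i=1$.

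Each entry of $t+\chi e$ and of $t+\beta e$ lies between those of $t$ and $x$. Hence the vector $Q$ with entries $Q_i=\max(|x_i-x_i^*|,|y_i-x_i^*|)$ satisfies

$$Q_i^+\le Q_i+\theta|z_i-x_i^*|+|u_i|+|\bar u_i|.$$

Its norm grows by at most $10\theta$ per cycle, so $\|Q\|\le C\log K$. It follows that $v=y-t=\theta(y-z)$ has norm at most $C\theta\log K$.

By Eq. 17,

$$x^+-y^+=(\chi-\beta/2)e-v/2+u-\bar u/2,\qquad|\chi_i-\beta_i/2|\le1/2.$$

Each cycle starts with $e=(x-y)+v$, and $\theta$ shrinks by a factor of at least $4/5$ from one cycle to the next. By induction, $\|e\|\le C\theta\log K$ at the start of every cycle. The same bound holds in Step 3, with the last $\theta$.

*Number of corrections.* At a correction,

$$\langle g,e_S\rangle\ge\langle g,e\rangle>\delta+\|g\|^2/8\ge\delta/2+r\|g\|,\qquad r=\frac{\sqrt\delta}2=\frac{\theta}{8\sqrt{qK}}.$$

In particular $\|e_S\|>r$. The sets of one cycle are disjoint, so it has at most $\|e\|^2/r^2\le CqK\log^2K$ corrections.

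Take for $H$ a sufficiently large fixed power of $K$. Then every cycle, and Step 3, is the beginning of a path that satisfies Eq. 15. By Lemma 5, each has at most

$$C\sqrt{\log K}\,\|e\|/r\le C\sqrt{qK\log^3K}\le Cq$$

corrections. The total number of iterations is at most $CKq$. For the last assertion, take the largest $K$ that the budget allows. ∎

## EXAMPLES

We report no numerical tests. Two functions illustrate the role of the random coordinates.

**Function 1:** Regularized logistic regression:

$$F(x)=\sum_{j=1}^{p}\log\big(1+\exp(-b_j(Ax)_j)\big)+\frac\mu2\|x\|^2$$

Here $\mu>0$, the labels $b_j=\pm1$ are fixed and $A$ has independent standard Gaussian entries. If $P$ is an independent random rotation, then $AP$ has the same law as $A$. The bounds $L=\|A\|^2/4+\mu$ and $R=\sqrt{2p\log2/\mu}$ are unchanged by $P$. So Theorem 2 applies in the original variables, with the probability taken over $A$.

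**Function 2:** A chain aligned with the axes:

$$F(x)=\frac12\sum_{i=1}^{n-1}(x_i-x_{i+1})^2$$

Take $\bar L=4$, $\delta=1/2$ and $x=e=(0,1,\dots,1)$. At each iteration $\langle g,e\rangle=1$ and $\|g\|^2=2$, so Eq. 4 fails. Only the first nonzero variable is corrected. This takes $n-1$ corrections, while $\|e\|/r$ has order $\sqrt n$. The conclusion of Lemma 5 is thus false without the rotation.

## CONCLUSION

For every fixed smooth convex function, the asymptotes can be placed so that MMA attains Nesterov's order up to logarithms, with high probability. This requires one Gaussian change of variables with an arbitrarily small fixed proportion of extra variables. The resulting steps pass a nonmonotone test with summable relaxation. With a random rotation and no extra variables, the exponent $3/2$ is attained up to logarithms.

The bounds count gradient evaluations. The change of variables, and the projection in Algorithm 1, add $O(mn)$ operations per iteration after preprocessing. Nothing is claimed for MMA in arbitrary given coordinates, or when the distances to the asymptotes must stay away from zero. We do not know whether the exponent $3/2$ can be raised to $2$ without extra variables.

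## REFERENCES

Abbasi-Yadkori, Y., D. Pál and C. Szepesvári, 2011. Improved algorithms for linear stochastic bandits. Adv. Neural Inform. Process. Syst., 24.

Altschuler, J.M. and P.A. Parrilo, 2024. Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule. arXiv:2412.05790.

Altschuler, J.M. and P.A. Parrilo, 2025. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. Math. Program., 213: 1105-1118.

Davidson, K.R. and S.J. Szarek, 2001. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. 1. North-Holland, Amsterdam, pp: 317-366.

Diakonikolas, J. and L. Orecchia, 2019. Conjugate gradients and accelerated methods unified: The approximate duality gap view. arXiv:1907.00289.

Divilkovskiy, M., 2026. Adaptive gradient descent breaks the silver rate. arXiv:2612.38130.

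Garnaev, A.Y. and E.D. Gluskin, 1984. On widths of the Euclidean ball. Soviet Math. Dokl., 30: 200-204.

Grippo, L., F. Lampariello and S. Lucidi, 1986. A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal., 23: 707-716.

Güler, O., 1992. New proximal point algorithms for convex minimization. SIAM J. Optim., 2: 649-664.

Hu, P. and Z. Wang, 2013. A nonmonotone algorithm of moving asymptotes for solving unconstrained optimization problems. Inform. Technol. J., 12: 4082-4088.

Jeong, Y. and Y. Hong, 2026. Silver rate is sharp for gradient descent. arXiv:2611.30100.

Kashin, B.S., 1977. Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR Izv., 11: 317-333.

Kunstner, F., V.S. Portella, M. Schmidt and N. Harvey, 2023. Searching for optimal per-coordinate step-sizes with multidimensional backtracking. Adv. Neural Inform. Process. Syst., 36.

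Liang, K., L. Chen, B. Liu and Q. Liu, 2024. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085.

Lyubarskii, Y. and R. Vershynin, 2010. Uncertainty principles and vector quantization. IEEE Trans. Inform. Theory, 56: 3491-3501.

Nemirovsky, A.S. and D.B. Yudin, 1983. Problem Complexity and Method Efficiency in Optimization. Wiley, New York.

Nesterov, Y.E., 1983. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Dokl. Akad. Nauk SSSR, 269: 543-547.

Peng, L. and W. Yin, 2024. Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares. arXiv:2405.16020.

Svanberg, K., 1987. The method of moving asymptotes: A new method for structural optimization. Int. J. Numer. Methods Eng., 24: 359-373.

Wang, H. and Q. Ni, 2008. A new method of moving asymptotes for large-scale unconstrained optimization. Applied Math. Comput., 203: 62-71.

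Woodworth, B. and N. Srebro, 2016. Tight complexity bounds for optimizing composite objectives. Adv. Neural Inform. Process. Syst., 29.

Young, D., 1953. On Richardson's method for solving linear systems with positive definite matrices. J. Math. Phys., 32: 243-255.
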